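\documentclass[12pt,a4paper]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand*{\Var}{\mathit{Var}}
\newcommand*{\Top}{\mathit{top}}
\newcommand*{\MMAm}{MMA$^-$}

\title{Unification without occur-check, \\ a proof without infinite terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A theorem of Drabent says that if one run of the Martelli-Montanari
unification algorithm on a given input does not fail on the occur-check,
then the terminating runs of the algorithm without the check give the right
result for that input.
The existing proofs rely on solving equations in infinite terms.
We give a short proof that uses finite terms only, and needs neither a limit
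construction nor a fixed-point theorem.

The original statement requires one small correction, as it lets a run on a
unifiable input stop at a loop of variables, like
$X\doteq Y,\ Y\doteq X$.
We prove the theorem for all the other terminating runs.
\end{abstract}

\section{Introduction}

Prolog omits the occur-check from unification.
The classical justification for doing so is that the input is NSTO
(not subject to occur-check) \cite{DFT91,Apt97}: no run of the
nondeterministic Martelli-Montanari algorithm (MMA) fails on the check.
Drabent \cite[Theorem 7]{Dra21a} showed that a single run without such a
failure is enough. Under this assumption the terminating runs of
\MMAm, a version of MMA without the occur-check, are correct.

The difficulty is to show that the set of equations with which \MMAm\ succeeds
cannot hide a clash of function symbols, even though the set may be cyclic.
The proofs known to us do this by solving the set in possibly infinite terms.
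In \cite{Dra21a} the existence of a solution is stated without proof.
In \cite[Lemma 11]{Dra21b}, which deals with a variant of the algorithm,
equations between variables are removed first, and then a theorem of Courcelle
on infinite trees \cite[Theorem 4.3.1]{Cou83} is applied.
The extended report \cite[Lemma 10]{Dra22} adds a direct construction, which
iterates a substitution, estimates the depth to which the iterates agree, and
passes to the limit.

Here we do not solve the equations at all.
We take the congruence that they generate on ordinary terms, and observe that
a single use of an equation cannot change what is seen at the top of a term
after dereferencing. This excludes a clash.
Section \ref{sec.algorithms} presents the algorithms. It also points out an
exception that has to be added to the original statement: a run on a unifiable
input may stop too early, at a loop of variables.
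Section \ref{sec.proof} contains the theorem and its proof.

The plan of comparing two runs by means of a common invariant is Drabent's,
and the tools we put into it are old.
Representing unifiers by equivalence relations on terms goes back to Huet
\cite{Hue76} and to Paterson and Wegman \cite{PW78}.
In the theory of recursive types our condition $(*)$ below is known as
invertibility, and a counterpart of Lemma \ref{lemma.exists} is known there
\cite[Part II]{BDS13}; see also \cite{Mar99}.
That lemma could also be derived from the confluence of orthogonal rewriting
systems. We prove it directly, borrowing dereferencing from implementations of
Prolog \cite{Ait91}.

\paragraph{Preliminaries.}
Our terminology follows \cite{Apt97}. All terms and all equation sets are
finite. Each function symbol has a fixed arity, constants have arity $0$, and
predicate symbols are treated as function symbols.
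An equation is written $s\doteq u$, while $=$ means identity.
The set of variables of a term $t$ is $\Var(t)$.

A set $\{X_1\doteq t_1,\ldots,X_n\doteq t_n\}$ is {\em solved} if the $X_i$ are
distinct variables and none of them occurs in a right hand side.
It then represents the substitution $\{X_1/t_1,\ldots,X_n/t_n\}$, which is its
most general unifier (mgu).
Apart from this we use one textbook fact \cite{MM82}, \cite[Chapter 2]{Apt97}:
on an input that is not unifiable, every run of MMA halts with failure.

\section{The algorithms}
\label{sec.algorithms}

MMA repeatedly selects an equation from the current set and performs the
matching action, until it fails or no action is applicable.
\begin{center}
\small
\begin{tabular}{l@{\ \ }p{.45\textwidth}@{\quad}p{.42\textwidth}}
(1) & $f(s_1,\ldots,s_k)\doteq f(u_1,\ldots,u_k)$
    & replace it by $s_1\doteq u_1,\ldots,s_k\doteq u_k$ \\
(2) & $f(\ldots)\doteq g(\ldots)$, with $f\neq g$
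    & halt with failure \\
(3) & $X\doteq X$
    & delete it \\
(4) & $t\doteq X$, with $t$ not a variable
    & replace it by $X\doteq t$ \\
(5) & $X\doteq t$, with $X\notin\Var(t)$ and $X$ occurring elsewhere
    & replace all occurrences of $X$ in the other equations by $t$ \\
(6) & $X\doteq t$, with $X\in\Var(t)$ and $X\neq t$
    & halt with failure
\end{tabular}
\end{center}
A run is {\em occur-check free} if it does not use action (6).
For example, one run on $\{X\doteq f(X),\,X\doteq a\}$ performs (6) at once.
Another one is occur-check free: it obtains $a\doteq f(a)$ by (5), and fails
by (2).

\paragraph{Dropping the occur-check.}
The following definitions are those of \cite{Dra21a}.
Algorithm \MMAm\ has actions (1)--(4), and action (5) with the condition
$X\notin\Var(t)$ weakened to $X\neq t$.
It also has an action (5'), which is like the weakened (5) but replaces only
some of the occurrences of $X$ in the other equations.%
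\footnote{In \cite{Dra21a}, (5') is allowed only after (5) has been performed
for the same variable. Our proof works with or without this requirement.}
The algorithm terminates with failure by action (2).
It may terminate with success whenever the current set is semi-solved.

\begin{definition}\rm
Let $F=\{X_1\doteq t_1,\ldots,X_n\doteq t_n\}$, where the $X_i$ are distinct
variables and $t_i\neq X_i$ for each $i$.
Write $X_i\succ X_j$ when $X_j$ occurs in $t_i$.
The set $F$ is {\em semi-solved} if every $X_j$ that occurs in a right hand
side lies on a cycle of $\succ$ (possibly of length one).
\end{definition}

A run of \MMAm\ on $E$ is {\em correct} if either $E$ is not unifiable and the
run fails, or $E$ is unifiable and the run ends in a solved set representing an
mgu of $E$.

\paragraph{Loops of variables.}
By a {\em variable loop} we mean a set
$\{Y_1\doteq Y_2,\ldots,\allowbreak Y_{k-1}\doteq Y_k,\,Y_k\doteq Y_1\}$,
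where $k\geq2$ and the $Y_i$ are distinct variables.
Read literally, the definitions let \MMAm\ stop at such a set.
On input $\{f(X,Y)\doteq f(Y,X)\}$ it may perform (1) and terminate with
$\{X\doteq Y,\,Y\doteq X\}$, which is semi-solved but not solved.
This run is not correct, although the run (1), (5), (3) of MMA is occur-check
free.

So runs of this kind have to be excluded from Theorem 7 of \cite{Dra21a}.
The proof given there excludes them tacitly. For a unifiable input it treats
the run as a complete run of MMA, and MMA cannot succeed at a set containing a
variable loop, since (5) is still applicable.
The definition of semi-solved form in \cite{Dra21b,Dra22} rules such loops out.
We keep the original definitions and make the exception explicit.

\section{Correctness by means of finite terms}
\label{sec.proof}

\begin{theorem}
\label{th.main}
Let $E$ be an equation set on which MMA has an occur-check free run.
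Let $R$ be a terminating run of \MMAm\ on $E$, and $F$ its last equation set.
\begin{enumerate}
\item[\rm(a)] If $E$ is not unifiable then $R$ fails.
\item[\rm(b)] If $E$ is unifiable then $R$ succeeds, and $F$ has the same
unifiers as $E$. Moreover $F$ is solved, and so represents an mgu of $E$,
unless it contains a variable loop.
\end{enumerate}
\end{theorem}

Thus $R$ is correct, except when $E$ is unifiable and $R$ stops at a set
containing a variable loop.
No such set is solved, so the exception cannot be made smaller.
If variable loops are forbidden in semi-solved sets, every terminating run on
$E$ is correct.

The proof needs one notion.
An equivalence relation $\approx$ on terms is {\em structural} if, for all
non-variable terms,
\[
f(s_1,\ldots,s_k)\approx g(u_1,\ldots,u_m)
\quad\text{iff}\quad
f=g \text{ and } s_i\approx u_i \text{ for all } i.
\tag{$*$}
\]
It {\em satisfies} an equation set if $s\approx u$ for each equation
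$s\doteq u$ of the set.
For instance, given a substitution $\theta$, the relation $s\theta=u\theta$ is
structural, and it satisfies exactly the sets that $\theta$ unifies.

\begin{lemma}
\label{lemma.invariant}
If an action of MMA or \MMAm\ transforms $E$ into $E'$, then $E$ and $E'$ are
satisfied by the same structural equivalences.
In particular, they have the same unifiers.
\end{lemma}

\noindent
{\sc Proof.}
For action (1) this is $(*)$, for (3) reflexivity, and for (4) symmetry.
In (5) and (5') the selected equation $X\doteq t$ belongs to both sets, so we
may assume $X\approx t$.
By the ``if'' part of $(*)$, replacing occurrences of $X$ by $t$ then turns any
term into an equivalent one.
So each modified equation is satisfied iff the original one is. $\Box$

\begin{lemma}
\label{lemma.exists}
If $X_1,\ldots,X_n$ are distinct variables and $t_1,\ldots,t_n$ are any terms,
then some structural equivalence satisfies
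$\{X_1\doteq t_1,\ldots,X_n\doteq t_n\}$.
\end{lemma}

\noindent
{\sc Proof.}
Write $s\to s'$ if $s'$ results from $s$ by replacing one occurrence of some
$X_i$ by $t_i$. Let $\approx$ be the least equivalence containing $\to$, and
let $[s]$ be the class of $s$.
Clearly $X_i\approx t_i$. The ``if'' part of $(*)$ holds because steps can be
made inside arguments.

To {\em dereference} a term, repeat the following: if the whole term is some
$X_i$, replace it by $t_i$. This is deterministic, as the $X_i$ are distinct.
If dereferencing $s$ leads to a non-variable term $f(s_1,\ldots,s_k)$, put
\[
\Top(s)=(f,[s_1],\ldots,[s_k]).
\]
If it ends in a variable, or never ends, put $\Top(s)=\bot$.

A step $s\to s'$ does not change $\Top$.
Indeed, if $s$ is a variable then this is the first step of dereferencing $s$.
Otherwise the step keeps the main symbol of $s$ and replaces one argument by an
equivalent term.
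Hence $s\approx u$ implies $\Top(s)=\Top(u)$.
For non-variable $s,u$ this is the ``only if'' part of $(*)$. $\Box$

\medskip\noindent
{\sc Proof} (of Theorem \ref{th.main}). \
(a) As $E$ is not unifiable, the occur-check free run of MMA fails, necessarily
by action (2). By $(*)$, no structural equivalence satisfies its last set.
By Lemma \ref{lemma.invariant} none satisfies $E$, and thus none satisfies $F$.
By Lemma \ref{lemma.exists}, $F$ is not semi-solved. So $R$ fails.

(b) By Lemma \ref{lemma.invariant}, $E$ and $F$ have the same unifiers; let
$\theta$ be one of them. Then action (2) is not applicable to $F$.
So $R$ succeeds, and $F=\{X_1\doteq t_1,\ldots,X_n\doteq t_n\}$ is semi-solved.

If $F$ is not solved then $\succ$ has a cycle.
Whenever $X_i\succ X_j$, the term $X_j\theta$ is a subterm of
$t_i\theta=X_i\theta$, and a proper one unless $t_i=X_j$.
No term is a proper subterm of itself, so $t_i=X_j$ at each step
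$X_i\succ X_j$ of the cycle.
As $t_i\neq X_i$, it follows that $F$ contains a variable loop. $\Box$

\paragraph{Colmerauer's algorithm.}
In \cite{Dra21b,Dra22} the role of \MMAm\ is played by an algorithm of
Colmerauer \cite{Col82}. It consists of actions (1)--(4) and two more.
Action (5a) is action (5) of MMA restricted to $t$ being a variable.
Action (5b) takes equations $X\doteq t$ and $X\doteq u$, where $t,u$ are
distinct non-variable terms and $t$ is not larger than $u$, and replaces the
second one by $t\doteq u$.
The algorithm succeeds when no action is applicable.
Our proof covers it as well.

\begin{corollary}
Let MMA have an occur-check free run on $E$.
A terminating run of Colmerauer's algorithm on $E$ fails if $E$ is not
unifiable, and otherwise succeeds with a set that has the same unifiers as $E$.
\end{corollary}

\noindent
{\sc Proof.}
Actions (5a) and (5b) keep an equation $X\doteq t$ and replace some occurrences
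of $X$ by $t$ in the other equations. So the proof of Lemma
\ref{lemma.invariant} applies to them.
When no action is applicable, the left hand sides are distinct variables, so
Lemma \ref{lemma.exists} applies to the last set of a successful run.
Now argue as in (a) and in the first paragraph of (b). $\Box$

\medskip
This is Theorem 14 of \cite{Dra21b} and Theorem 11 of \cite{Dra22}, apart from
termination of the algorithm, which those papers establish separately.

\section{Conclusions}

We proved the main theorem of \cite{Dra21a}, with its unavoidable exception for
variable loops, without leaving the set of finite terms.
Lemma \ref{lemma.invariant} is as easy as the corresponding lemma of the
earlier proofs. The saving is in Lemma \ref{lemma.exists}.
Inspecting one replacement step takes the place of defining infinite terms and
substitutions of them, removing the equations between variables, and proving
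that recursive systems have solutions.
Also, for a unifiable input we examine only the last equation set, whereas
\cite{Dra21a} follows the run to show that (5') is never performed.

The proof can be short because it establishes less about cyclic equations.
For $\{X\doteq f(X),\,Y\doteq f(Y)\}$, every solution in infinite terms
identifies $X$ with $Y$, while the equivalence of Lemma \ref{lemma.exists}
keeps them apart. Such identifications are not needed to exclude a clash;
condition $(*)$ is sufficient.

\end{document}
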